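\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sse}{\mathfrak{S}_{se}}
\newcommand{\Skb}{\mathfrak{S}_{kb}}
\newcommand{\Lin}{\operatorname{Lin}}

\title{Biased Mean Regression: Elementary Proofs of the Equivalence Theorems}
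\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the main theorem of Malandii and Uryasev on \emph{biased mean regression}. The theorem says that, in a linear model with centered independent noise, the true regression function minimizes both the mean square error and the \emph{superexpectation error} $\max\{\E[Z_+],\E[Z_-]\}$ of the residual $Z$. The original proof uses subdifferential calculus and expectations of random sets. Ours integrates the residual over the event that the noise is positive and over its complement. The two resulting inequalities prove the theorem under its original hypotheses.

We also prove the companion theorem, which links biased mean regression to quantile regression, by writing down the quantile level. That theorem holds for a convex model class with an intercept and for a suitable level. Three examples show that none of these qualifications can be dropped.
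\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Biased mean regression, introduced by \citet{MU}, fits a response at a prescribed distance $x$ from its mean. Its objective is piecewise linear, so fitting a linear model to a sample is a linear program. The objective is, however, a maximum of two expectations, and it cannot be minimized separately at each value of the regressors. This raises the question:
\begin{center}
\emph{Why does this regression recover the same function as least squares when $x=0$?}
\end{center}
The result that \citet{MU} call their main theorem, Theorem~4.3, establishes that it does so in the linear model. Their Theorem~4.1 relates the method to quantile regression for general $x$.

The question has a simple answer. Changing the true regression function adds a term $G$ to the noise $\eps$, and by independence $G$ has the same average on $\{\eps>0\}$ as on $\{\eps\le0\}$. If that average is nonnegative, the expected positive part of the residual cannot fall. If it is nonpositive, the expected negative part cannot fall. The two parts start out equal, so their maximum cannot fall.

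\paragraph{Risk Quadrangle Background.}
The superexpectation error belongs to the Risk Quadrangle theory of \citet{RU}; see \citet{GMRU} for a recent account. The following work is closest to ours.
\begin{enumerate}
\item \citet{MU} prove their Theorem~4.3 by checking a first-order condition. They apply the Dubovitskii--Milyutin theorem, interchange subdifferentiation and expectation, and take conditional expectations of random sets. The least squares part is quoted from the Regression Theorem of \citet{RU}. An analogous statement for expectiles is in \citet[Proposition~8.9]{KMU}.

\item \citet{RR} show that linear regression with independent additive noise tracks the statistic of a general regular quadrangle. They work in $\cL^2$, with risk identifiers (subgradients of the risk) and the decomposition of regression due to \citet{RUZ}. The idea of testing the residual against a function of the noise alone underlies that argument, and we use it too.

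\item A standard alternative is to condition on $\eps$, apply Jensen's inequality, and then optimize the remaining constant. The first step is the dilatation monotonicity studied for risk measures by \citet{CG}.

\item Theorem~4.1 of \citet{MU} is derived there from the dual formula for conditional value-at-risk (CVaR), a saddle point argument, and the decomposition of both regressions. The multiplier involved is an instance of the theorem of the alternative of \citet{FGH}.
\end{enumerate}

\paragraph{Contributions.}
The equivalence statements are due to Malandii and Uryasev. This paper supplies proofs that use none of the results listed above.
\begin{enumerate}
\item \emph{The main theorem from two inequalities.} Theorem~\ref{th:ols} is their Theorem~4.3, with the regressors only integrable and the noise independent of each regressor separately. The proof is the pair of inequalities \eqref{eq:plus}--\eqref{eq:minus}. It needs no optimality condition, conditional expectation or convexity, and it treats slope and intercept in one step. An atom of the noise at zero requires no extra work.

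\item \emph{An explicit quantile level.} Theorem~\ref{th:qr} proves their Theorem~4.1 without CVaR or a minimax theorem. If read as a claim about every model class and every level in the stated interval, that theorem is false (Section~\ref{sec:cases}). We prove it with the qualifications on which its original proof relies. The main theorem does not depend on this result.
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:background} fixes notation. Section~\ref{sec:regression} proves the two theorems in independent subsections. Section~\ref{sec:cases} contains the examples, and Section~\ref{sec:conclusions} summarizes.

\section{Mathematical Background}\label{sec:background}

This section defines the two errors and their regression problems. All random variables live on one probability space. We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$, and $\one_A$ for the indicator of an event $A$.

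\begin{Def}[Errors]
For $Z\in\cL^1$, $x\in\R$ and $\alpha\in[0,1]$, the \emph{superexpectation} (SE) error and the \emph{Koenker--Bassett} error \citep{KB} are
\[
\cE_x(Z):=\max\{\E[Z_+]-x_-,\ \E[Z_-]-x_+\},\qquad
\cK_\alpha(Z):=\alpha\E[Z_+]+(1-\alpha)\E[Z_-].
\]
We also put $\cI(Z):=[\Prob(Z<0),\,\Prob(Z\le0)]$.
\end{Def}

\citet{MU} use $\cK_\alpha/(1-\alpha)$ for $\alpha\in(0,1)$, which has the same minimizers. Substituting $Z_+=Z_-+Z$ gives
\begin{equation}\label{eq:forms}
\cE_x(Z)=\E[Z_-]-x_++(\E[Z]+x)_+,\qquad \cK_\alpha(Z)=\E[Z_-]+\alpha\E[Z].
\end{equation}
Since $t_+\ge\alpha t$, it follows that
\begin{equation}\label{eq:compare}
\cE_x(Z)\ge\cK_\alpha(Z)+\alpha x-x_+,\quad\text{with equality if }\E[Z]=-x.
\end{equation}

\begin{Def}[Regression problems]
Let $Y$ be a response and $\bX=(X_1,\dots,X_d)^\top$ a vector of regressors. Let $\cC$ be a class of measurable functions $f:\R^d\to\R$ whose residuals $Z_f:=Y-f(\bX)$ are integrable. The solution sets of \emph{biased mean regression} (BMR) and \emph{quantile regression} (QR) are
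\[
\Sse(x):=\operatorname*{argmin}_{f\in\cC}\cE_x(Z_f),\qquad
\Skb(\alpha):=\operatorname*{argmin}_{f\in\cC}\cK_\alpha(Z_f).
\]
BMR with $x=0$ is called \emph{SE regression}, and ordinary least squares (OLS) minimizes $\|Z_f\|_2$. The class $\cC$ \emph{has an intercept} if $f+c\in\cC$ for all $f\in\cC$ and $c\in\R$. The class of all affine functions on $\R^d$ is denoted by $\Lin(\R^d)$.
\end{Def}

\section{Regression with the Superexpectation Error}\label{sec:regression}

This section compares BMR with QR and then with OLS. A reader interested only in the main theorem may go directly to Subsection~\ref{sec:linear}.

\subsection{Quantile Regression}

The choice of level below is the familiar one-dimensional extension step from the proof of the Hahn--Banach theorem.

\begin{Th}[Equivalence of QR and BMR]\label{th:qr}
Let $\cC$ be convex and have an intercept. Let $x\in\R$, and suppose that $\Sse(x)\ne\emptyset$. Then there is $\alpha^*\in[0,1]$ such that
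\[
\Sse(x)\subseteq\Skb(\alpha^*)\qquad\text{and}\qquad \alpha^*\in\cI(Z_{f^*})\ \text{ for every }f^*\in\Sse(x).
\]
\end{Th}

\begin{proof}
Let $v$ be the optimal value of BMR, and put
\[
u(f):=\E[(Z_f)_-]-x_+-v,\qquad b(f):=\E[Z_f]+x.
\]
Then $u$ is convex and $b$ is affine. By \eqref{eq:forms}, $u+b_+\ge0$ on $\cC$, with equality on $\Sse(x)$, and $\Skb(\alpha)$ is the set of minimizers of $u+\alpha b$. Define
\[
\alpha^*:=\sup\bigl(\{0\}\cup\{-u(f)/b(f): f\in\cC,\ b(f)>0\}\bigr).
\]
Then $\alpha^*\in[0,1]$, and $u+\alpha^*b\ge0$ wherever $b\ge0$.

Now let $b(g)<0$, so that $u(g)\ge0$. If $b(f)>0$, the convex combination $h$ of $f$ and $g$ with weights proportional to $1/b(f)$ and $1/|b(g)|$ has $b(h)=0$. Hence $u(h)\ge0$, and convexity gives $u(f)/b(f)+u(g)/|b(g)|\ge0$. Therefore $\alpha^*\le u(g)/|b(g)|$. This shows that $u+\alpha^*b\ge0$ on all of $\cC$. On $\Sse(x)$ we have $u+\alpha^*b\le u+b_+=0$, which proves the inclusion.

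To locate the level, let $Z=Z_{f^*}$ with $f^*\in\Sse(x)$, and let $c>0$. Since $f^*\pm c\in\cC$, the inclusion and \eqref{eq:forms} give
\begin{align*}
0&\le\cK_{\alpha^*}(Z-c)-\cK_{\alpha^*}(Z)\le c\,\bigl(\Prob(Z<c)-\alpha^*\bigr),\\
0&\le\cK_{\alpha^*}(Z+c)-\cK_{\alpha^*}(Z)\le c\,\bigl(\alpha^*-\Prob(Z\le-c)\bigr).
\end{align*}
Dividing by $c$ and letting $c\downarrow0$ yields $\alpha^*\in\cI(Z)$.
\end{proof}

\begin{rem}[The level]
If some optimal residual has no atom at zero, then $\cI(Z_{f^*})$ is a single point and $\alpha^*=\Prob(Z_{f^*}\le0)$. Also, $\alpha^*\in(0,1)$ whenever $v>0$. Indeed, the proof shows that
\[
v=\cK_{\alpha^*}(Z_{f^*})+\alpha^*x-x_+\le\cK_{\alpha^*}(Z_{f^*}),
\]
and the last term vanishes if $\alpha^*\in\{0,1\}\cap\cI(Z_{f^*})$. When $v=0$, an endpoint may be forced. For example, take $Y=\pm1$ with equal probabilities, constant models, and $x=2$. Then $f^*=2$ is optimal and $\cI(Z_{f^*})=\{1\}$.
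\end{rem}

\begin{rem}[Converse]
For any class $\cC$, every $f\in\Skb(\alpha)$ solves BMR with $x=-\E[Z_f]$. This is because $f$ minimizes the right-hand side of \eqref{eq:compare} and attains equality there.
\end{rem}

\subsection{Linear Regression and Least Squares}\label{sec:linear}

The following is the main theorem of \citet[Theorem~4.3]{MU}. Its proof uses two facts. First, a product of two independent integrable variables is integrable, and its expectation factorizes. Second, $Z_+\ge Z\one_A$ and $Z_-\ge-Z\one_A$ for every event $A$.

\begin{Th}[Equivalence of OLS and SE Regressions]\label{th:ols}
Let $X_1,\dots,X_d,\eps\in\cL^1$, and let $Y=f^*(\bX)+\eps$ a.s.\ with $f^*\in\Lin(\R^d)$. Assume that (a) $\eps$ is independent of $X_i$ for each $i$, and (b) $\E[\eps]=0$. Then:
\begin{itemize}
\item[(i)] if $\|\eps\|_2<\infty$, then $f^*$ minimizes $\|Z_f\|_2$ over $\Lin(\R^d)$, and every minimizer $f$ satisfies $f(\bX)=f^*(\bX)$ a.s.;
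\item[(ii)] $f^*$ minimizes $\cE_0(Z_f)$ over $\Lin(\R^d)$.
\end{itemize}
\end{Th}

\begin{proof}
Fix $f\in\Lin(\R^d)$. Put $G:=f^*(\bX)-f(\bX)$ and $m:=\E[G]$, so that $Z_f=\eps+G$. Since $G$ is a linear combination of $1,X_1,\dots,X_d$, assumption (a) gives $\E[GW]=m\,\E[W]$ for every integrable function $W$ of $\eps$.

\underline{\emph{Part (i).}} By (b), $\E[G\eps]=0$. Hence $\E[Z_f^2]=\E[\eps^2]+\E[G^2]$ in $[0,\infty]$, which exceeds $\E[\eps^2]$ unless $G=0$ a.s.

\underline{\emph{Part (ii).}} We have
\begin{align}
\E[(Z_f)_+]&\ge\phantom{-}\E[(\eps+G)\one_{\{\eps>0\}}]=\E[\eps_+]+m\,\Prob(\eps>0),\label{eq:plus}\\
\E[(Z_f)_-]&\ge-\E[(\eps+G)\one_{\{\eps\le0\}}]=\E[\eps_-]-m\,\Prob(\eps\le0).\label{eq:minus}
\end{align}
By (b), $\E[\eps_+]=\E[\eps_-]=\cE_0(\eps)$. So $\cE_0(Z_f)\ge\cE_0(\eps)=\cE_0(Z_{f^*})$, by \eqref{eq:plus} if $m\ge0$ and by \eqref{eq:minus} if $m\le0$.
\end{proof}

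In (i), the coefficients themselves are unique exactly when $1,X_1,\dots,X_d$ are linearly independent in $\cL^1$.

The same two inequalities handle every bias and identify the quantile levels. For $x=0$, the next corollary and Theorem~\ref{th:ols}(i) give the chain of inclusions in \citet[Corollary~4.4]{MU}.

\begin{Cor}[Arbitrary Bias]\label{cor:bias}
Under the assumptions of Theorem~\ref{th:ols}, with $\cC=\Lin(\R^d)$,
\[
f^*+x\in\Sse(x)\subseteq\Skb(\alpha)\qquad\text{for all }x\in\R\text{ and all }\alpha\in\cI(\eps-x).
\]
\end{Cor}

\begin{proof}
Let $\eta:=\eps-x$ be the residual of $f^*+x$, and let $m:=\E[Z_f-\eta]$. Let $A$ be either $\{\eta>0\}$ or $\{\eta\ge0\}$. As in \eqref{eq:plus}--\eqref{eq:minus},
\[
\E[(Z_f)_+]\ge\E[\eta_+]+m\,\Prob(A),\qquad \E[(Z_f)_-]\ge\E[\eta_-]-m\,\Prob(A^c).
\]
Since $\E[\eta]=-x$, we have $\E[\eta_+]-x_-=\E[\eta_-]-x_+=\cE_x(\eta)$. Thus $\cE_x(Z_f)\ge\cE_x(\eta)$ for either sign of $m$, and $f^*+x\in\Sse(x)$.

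Adding the two inequalities with weights $\alpha=\Prob(A^c)$ and $1-\alpha$ cancels $m$. This gives $\cK_\alpha(Z_f)\ge\cK_\alpha(\eta)$ at both endpoints of $\cI(\eta)$. Both sides are affine in $\alpha$, so the inequality holds on all of $\cI(\eta)$. Finally, if $f\in\Sse(x)$, then $\cE_x(Z_f)=\cE_x(\eta)$, and \eqref{eq:compare} gives $\cK_\alpha(Z_f)\le\cK_\alpha(\eta)$.
\end{proof}

\begin{rem}[How much independence is needed]
In the proof of (ii), assumption (a) enters only through
\begin{equation}\label{eq:cov}
\operatorname{Cov}(X_i,\one_{\{\eps>0\}})=0,\qquad i=1,\dots,d.
\end{equation}
So (ii) also holds for integrable heteroscedastic noise $\eps=\sigma(\bX)\xi$, where $\sigma>0$ and $\xi$ is centered and independent of $\bX$. If $\eps$ is centered and $\Prob(\eps=0)=0$, then \eqref{eq:cov} is also necessary for (ii). Indeed, the residual $\eps+t(X_i-\E[X_i])$ is centered, so its SE error is its expected positive part. By dominated convergence, the derivative of this error at $t=0$ is the covariance in \eqref{eq:cov}.
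\end{rem}

\section{Case Studies}\label{sec:cases}

Theorem~4.1 of \citet{MU} is printed for a general class $\cC$ and a level $\alpha^*\in\cI(Z_{f^*})$, with no quantifier on $\alpha^*$. Its proof takes $\alpha^*$ from a saddle point and uses results that require convexity and an intercept. This section shows that all three restrictions are needed. In each example $d=1$ and $x=0$.

\begin{Ex}[The level cannot be arbitrary]
Let $(X,Y)$ equal $(0,0)$, $(1,1)$, $(1,-1)$ with probabilities $\frac12,\frac14,\frac14$, and let $\cC=\Lin(\R)$. For every $f$,
\[
\cE_0(Z_f)\ge\tfrac12\E|Z_f|\ge\tfrac18\bigl(|1-f(1)|+|1+f(1)|\bigr)\ge\tfrac14=\cE_0(Y).
\]
So $f^*=0$ is optimal, and $\cI(Z_{f^*})=[\frac14,\frac34]$. For all $\alpha$ we have $\cK_\alpha(Y)=\frac14$, while
\[
\cK_\alpha(Y-X)=\tfrac12(1-\alpha),\qquad \cK_\alpha(Y+X)=\tfrac12\alpha.
\]
Hence $f^*\notin\Skb(\alpha)$ for every $\alpha\ne\frac12$.
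\end{Ex}

\begin{Ex}[Convexity is needed]
Let $U=\pm1$ with equal probabilities. Let $V=3$ with probability $\frac14$, and $V=0$ otherwise. Put $Y=U$, $X=U-V$ and
\[
\cC=\{t\mapsto c_0+c_1t:\ c_0\in\R,\ c_1\in\{0,1\}\}.
\]
The residuals are $U-c_0$ and $V-c_0$. Shifting a centered variable cannot lower $\cE_0$, so the best errors in these two families are $\cE_0(U)=\frac12$ and $\cE_0(V-\frac34)=\frac9{16}$. Thus $f^*=0$ is optimal and $\cI(Z_{f^*})=\{\frac12\}$. However, $\cK_{1/2}(V)=\frac38<\frac12=\cK_{1/2}(U)$.
\end{Ex}

\begin{Ex}[The intercept is needed]
Let $Y=1$, let $X$ equal $1$ or $3$ with equal probabilities, and let $\cC=\{t\mapsto ct: c\in\R\}$. At $c=\frac12$ the residual is $\pm\frac12$, and both of its expected parts equal $\frac14$. Lowering $c$ increases the positive part, and raising $c$ increases the negative part. Thus $f^*(t)=t/2$ is optimal and $\cI(Z_{f^*})=\{\frac12\}$. However, $\cK_{1/2}(1-X/3)=\frac16<\frac14=\cK_{1/2}(Z_{f^*})$.
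\end{Ex}

\section{Conclusions}\label{sec:conclusions}

The main theorem of \citet{MU} follows at full strength from integrating the residual over $\{\eps>0\}$ and over its complement (Theorem~\ref{th:ols}). The same computation covers every bias and gives matching quantile levels in the linear model (Corollary~\ref{cor:bias}). Without a model for the noise, a matching level exists for every convex class with an intercept (Theorem~\ref{th:qr}). When the optimal residual has an atom at zero, this level need not equal $\Prob(Z_{f^*}\le0)$.

\begin{thebibliography}{9}

\bibitem[Cherny and Grigoriev(2007)]{CG}
A.~S. Cherny and P.~G. Grigoriev.
Dilatation monotone risk measures are law invariant.
\emph{Finance and Stochastics}, 11:291--298, 2007.

\bibitem[Fan et~al.(1957)]{FGH}
K.~Fan, I.~Glicksberg, and A.~J. Hoffman.
Systems of inequalities involving convex functions.
\emph{Proceedings of the American Mathematical Society}, 8:617--622, 1957.

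\bibitem[Grechuk et~al.(2026)]{GMRU}
B.~Grechuk, A.~Malandii, R.~T. Rockafellar, and S.~Uryasev.
The risk quadrangle in optimization: An overview with recent results and extensions.
arXiv:2603.27370, 2026.

\bibitem[Koenker and Bassett(1978)]{KB}
R.~Koenker and G.~Bassett.
Regression quantiles.
\emph{Econometrica}, 46:33--50, 1978.

\bibitem[Kuzmenko et~al.(2023)]{KMU}
V.~Kuzmenko, A.~Malandii, and S.~Uryasev.
Expectile quadrangle and applications.
arXiv:2306.16351, 2023.

\bibitem[Malandii and Uryasev(2026)]{MU}
A.~Malandii and S.~Uryasev.
Biased mean quadrangle and applications.
arXiv:2603.26901, 2026.

\bibitem[Rockafellar and Royset(2015)]{RR}
R.~T. Rockafellar and J.~O. Royset.
Measures of residual risk with connections to regression, risk tracking, surrogate models, and ambiguity.
\emph{SIAM Journal on Optimization}, 25:1179--1208, 2015.

\bibitem[Rockafellar and Uryasev(2013)]{RU}
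R.~T. Rockafellar and S.~Uryasev.
The fundamental risk quadrangle in risk management, optimization and statistical estimation.
\emph{Surveys in Operations Research and Management Science}, 18:33--53, 2013.

\bibitem[Rockafellar et~al.(2008)]{RUZ}
R.~T. Rockafellar, S.~Uryasev, and M.~Zabarankin.
Risk tuning with generalized linear regression.
\emph{Mathematics of Operations Research}, 33:712--729, 2008.

\end{thebibliography}
\end{document}
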